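# A Classification of Consistent Generalized Variational Inference with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which forms of Generalized Variational Inference (GVI) are consistent when every observation has its own latent variable. The data are continuous, the loss is any differentiable score of the conditional density, the latent divergence and variational family are arbitrary, and any data-free bias correction may be added. Exactly two kinds of method are consistent across models. One uses a kernel score and leaves the latent variables at their prior. The other applies Bayes' rule to the likelihood plus a fixed floor. Without a correction, only the standard evidence lower bound survives. Similar rigidity holds for methods designed for Gaussian mixtures alone. Lastly, the floored method is shown to contract at a nearly parametric rate and to tolerate adversarial contamination.

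## 1 Introduction

Bayesian inference handles a latent variable by conditioning on the data. Let $z$ have prior $w$, and let $x$ have conditional density $p_{\theta,z}$ and marginal density $\bar p_\theta$. Bayes' rule for $z$ solves

$$-\log \bar p_\theta(x)=\min_r\big\{\mathbb E_r[-\log p_{\theta,z}(x)]+\mathrm{KL}(r\|w)\big\}.\tag{1}$$

The expression in braces is the negative evidence lower bound (ELBO). Its minimum is a proper score, which is why optimizing it recovers $\theta$.

GVI (Knoblauch et al., 2022) treats the loss, the divergence and the variational family as independent choices. Many latent variable methods use this freedom. Hard EM drops the divergence, the $\beta$-VAE rescales it (Higgins et al., 2017), and Fenchel–Young EM replaces it (Sklaviadis et al., 2025). Robust autoencoders replace the loss (Akrami et al., 2019).

For a global parameter, a growing theory supports this modularity. Knoblauch (2019) studies consistency for general divergences, Mildner et al. (2025) obtain rates for bounded ones, and Westerhout and Nguyen (2026) solve unrestricted problems exactly. Knoblauch (2019) also states that consistency extends to latent variables at no further cost. However, a penalty on local latent variables is paid once per observation, so its effect does not vanish. Results here concern individual methods. Hard assignments are biased (Bryant and Williamson, 1978), and the consistency of a restricted ELBO depends on a profiled criterion (Westling and McCormick, 2019; Wang and Blei, 2019). This leaves open whether some choice of loss can compensate for a change of divergence, and whether robust losses can be used at all.

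The current paper answers both questions by listing all consistent methods (Theorem 1). Only one family on the list learns anything about $z$. It uses the Kullback–Leibler divergence and the loss $-\log(p_{\theta,z}(x)+\tau(x))$ for a fixed floor $\tau\ge0$. Theorems 2 and 3 prove related statements within Gaussian models, and Theorem 4 gives a finite-sample guarantee for the floored method.

Earlier characterizations assume more structure. Bernardo (1979) derives the log loss from locality, and Bissiri et al. (2016) derive the Kullback–Leibler divergence from coherence. Neither property is assumed here. The dichotomy resembles Nagumo's (1930) theorem that translation-equivariant quasi-arithmetic means are linear or exponential, but no quasi-arithmetic form is assumed either.

The floor itself has a history. As a score for a marginal density, the corrected floored likelihood belongs to the robust Bregman scores of Eguchi and Kano (2001) and Murata et al. (2004). Without the correction it is the improper likelihood of Coretto and Hennig (2017). The new finding is that latent variable inference forces this choice.

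Sections 2–4 describe the setting, Section 5 states the results, and Section 6 applies them. Complete proofs are in Appendix A.

## 2 GVI with Latent Variables

### 2.1 The Rule of Three for local latent variables

A *decoder* $\mathbf p=(p_z)$ assigns a density to each latent value. Its marginal is $\bar p=\mathbb E_w[p_z]$. Given a model $(\mathbf p_\theta)_{\theta\in\Theta}$ with prior $\pi$, the GVI posterior minimizes

$$F_n(q)=\frac1n\sum_{i=1}^n\inf_{r_i}\Big\{\mathbb E_q\mathbb E_{r_i}[\ell(p_{\theta,z},x_i)]+D(r_i)\Big\}+\mathbb E_q[C(\mathbf p_\theta)]+\frac1nD_\Theta(q\|\pi).\tag{2}$$

A *method* is a triple $(\ell,D,C)$ with the following parts.

- The **loss** $\ell(p,x)$ scores a conditional density at an observation. It may depend on all of $p$ and need not be proper.
- The **latent uncertainty quantifier** $D$ penalizes the latent posterior. A variational family is encoded by setting $D=\infty$ outside it. The objective of Knoblauch (2019) has $D=0$ on the family.
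- The **correction** $C$ is any real function of the whole decoder. It represents an arbitrary attempt to remove bias without looking at the data.

The data meet the model one latent value at a time. Without this restriction one could score $\bar p_\theta(x_i)$ directly, which is the computation that variational methods are meant to avoid.

### 2.2 Proving rigidity: An overview

The proof has three steps.

1. Consistency makes the profiled objective a strictly proper score. Up to a constant, it then depends on the decoder only through its marginal.
2. Moving mass between two latent classes gives a linear relation between derivatives of the loss. Composing four such relations around a cycle shows that the posterior log odds are affine in the loss difference.
3. Slope zero leads to kernel scores. For any other slope, $e^{-\ell/c}$ is affine in $p$ for some $c>0$, and the symmetry of second derivatives makes it local.

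## 3 Preliminaries

Let $\mathcal X$ be a separable metric space with a non-atomic probability measure $\nu$ of full support. Write $C_b$ for the bounded continuous functions with the supremum norm, and $\langle g,h\rangle=\int gh\,d\nu$. Put

$$\mathcal P=\{p\in C_b:\inf p>0,\ \langle p,1\rangle=1\},\qquad \mathcal T=\{h\in C_b:\langle h,1\rangle=0\}.$$

The latent space $(\mathcal Z,w)$ is any probability space containing a set of measure strictly between 0 and 1. Unless stated otherwise, decoders are measurable and take finitely many values, all in $\mathcal P$. Total variation is $\mathrm{TV}(r,w)=\sup_Z|r(Z)-w(Z)|$.

For bounded measurable $a:\mathcal Z\to\mathbb R$, define

$$V(a)=\inf_r\{\mathbb E_r[a]+D(r)\},\qquad U(\mathbf p)(x)=V\big(z\mapsto\ell(p_z,x)\big),\qquad S(\mathbf p)=U(\mathbf p)+C(\mathbf p).$$

**Definition 1.** A method is *consistent* if the following holds for every finite model with distinct marginals and every $\theta^*$ in it. Under i.i.d. sampling from $\bar p_{\theta^*}$, almost surely every sequence with $F_n(q_n)-\inf F_n\to0$ converges to $\delta_{\theta^*}$.

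Approximate minimizers are used because the infimum need not be attained. Necessity in Theorem 1 uses only models with two parameter values.

## 4 Assumptions

**Assumption 1.** The loss satisfies $\ell(p):=\ell(p,\cdot)\in C_b$. For each $p\in\mathcal P$ and each finite-dimensional $E\subset\mathcal T$, the map $e\mapsto\ell(p+e)$ is continuously differentiable near $0\in E$.

**Remark 1.** This covers the log, density power, $\gamma$- and bounded continuous kernel scores. On $\mathbb R^d$, take any $\nu$ with a positive, bounded and continuous Lebesgue density, and drop terms that depend only on $x$.

**Assumption 2.** The function $D$ maps probability measures on $\mathcal Z$ to $[0,\infty]$, has infimum zero, and is lower semi-continuous in total variation.

**Remark 2.** This is only a normalization. Subtracting $\inf D$ shifts (2) by a constant, and passing to the lower semi-continuous envelope does not change $V$. No convexity or smoothness is required. For every such $D$, the functional $V$ is concave, monotone and 1-Lipschitz, with $V(0)=0$ and $V(a+t)=V(a)+t$ for constants $t$.

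**Assumption 3.** The penalty $D_\Theta(\cdot\|\pi)$ is nonnegative, and it is finite on a set whose closure contains all point masses.

## 5 Main Results

Let $L=\sup_{x,p,p'}|\ell(p,x)-\ell(p',x)|$, which may be infinite. Use the convention $\infty\cdot0=0$.

**Theorem 1 (Classification).** Under Assumptions 1–3, a method is consistent if and only if one of the following holds for some $\ell_0\in C_b$ and $C_0\in\mathbb R$.

**(A) Bayes' rule with a floor.** There are $c>0$ and a continuous $\tau:\mathcal X\to[0,\infty]$, finite on a dense set, such that

$$\ell(p)=\ell_0-c\log\frac{p+\tau}{1+\tau},\qquad D=c\,\mathrm{KL}(\cdot\|w),\qquad C(\mathbf p)=C_0-c\int\tau\log\frac{\bar p+\tau}{1+\tau}\,d\nu .$$

Where $\tau=\infty$, these expressions are read as limits.

**(B) A kernel score with no latent inference.** There are a symmetric positive definite linear map $K:\mathcal T\to\mathcal T$ and a function $k:\mathcal P\to\mathbb R$ such that

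$$\ell(p)=\ell_0-K(p-1)+k(p),\qquad D(w)=0,\qquad D\ge L\cdot\mathrm{TV}(\cdot,w),$$

$$C(\mathbf p)=C_0+\tfrac12\langle\bar p-1,K(\bar p-1)\rangle-\mathbb E_w[k(p_z)].$$

In case (A), the latent posterior for a given decoder is proportional to $(p_z(x)+\tau(x))\,w(dz)$. In case (B), the prior $w$ is an optimal latent posterior for every decoder and every observation.

*Proof sketch.* Appendices A.1–A.3 carry out the three steps of Section 2.2. In the second step, a cycle that fails to close confines the derivatives of the loss on an open set to a four-dimensional space. Strict propriety rules this out. ∎

**Corollary 1 (Uniqueness of the ELBO).** Under Assumptions 1–3, a method with $C=0$ is consistent if and only if $\ell(p)=\ell_0-c\log p$ and $D=c\,\mathrm{KL}(\cdot\|w)$ for some $c>0$ and $\ell_0\in C_b$.

Thus consistency fixes all three ingredients of the Rule of Three, up to a common learning rate.

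One might hope to do better with a method designed for Gaussian decoders alone. The next two results address this. The first keeps the log loss and allows any divergence.

**Theorem 2 (Gaussian mixtures with the log loss).** Let the data follow $w_1\mathcal N(\mu_1,I_d)+w_2\mathcal N(\mu_2,I_d)$ with known positive weights. Use the loss $\frac12\|x-\mu_z\|^2$, no correction, and any $D\ne\mathrm{KL}(\cdot\|w)$ satisfying Assumption 2. Consider the separations $\Delta=\|\mu_1-\mu_2\|>0$ at which the truth is a stationary point of the population objective.

This set has no accumulation point in $(0,\infty)$, and for $D=0$ it is empty. At every separation outside it, the mean field normal GVI posterior with finite $D_\Theta$ almost surely fails to converge to the truth.

*Proof sketch.* Stationarity says that two Laplace transforms vanish at $1/(2\Delta^2)$. Together they determine the difference between the method's responsibilities and those of Bayes' rule (Appendix A.4). ∎

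**Remark 3.** The case $D=0$ is the classical bias of hard assignments. It shows that the latent variable claim of Knoblauch (2019) fails in that paper's own mixture example. The proof of Lemma 5 there uses an upper bound on an error term as a bound on its absolute value.

The second result allows any smooth bounded loss. Write $\vartheta=(\mu,v)$, and let $p_\vartheta$ be the Lebesgue density of $\mathcal N(\mu,vI_d)$.

**Theorem 3 (Gaussian decoders with a robust loss).** Let $w$ be non-atomic, let decoders take finitely many values among the $p_\vartheta$, and let Assumption 3 hold. Suppose that

- the loss is $\ell_\vartheta(x)=\rho(v,x-\mu)$, and $\vartheta\mapsto\ell_\vartheta$ is twice continuously differentiable into $C_b$;
- $D(r)=\mathbb E_w[f(dr/dw)]$ for $r\ll w$ and $D(r)=\infty$ otherwise. Here $f$ is convex and real-analytic on $(0,\infty)$, with $f(0)=f(0+)$, $f(1)=0$ and $c=f''(1)>0$.

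Then the method is consistent over these decoders if and only if $D=c\,\mathrm{KL}(\cdot\|w)$ and, for a constant $\tau\in(0,\infty)$ and up to additive constants,

$$\ell_\vartheta=-c\log(1+p_\vartheta/\tau),\qquad C(\mathbf p)=-c\,\tau\int\log(1+\bar p/\tau)\,dx .$$

*Proof sketch.* Adding two rare components to a single Gaussian gives a symmetry relation. Applying the heat operator to it yields a differential equation that identifies $f$ (Appendix A.4). ∎

The correction in (A) contains the marginal, so it may look intractable. However, it is a positive combination of terms of the form (1), and it can be bounded variationally in the same way as the data terms.

To state this, let $\nu$ be any $\sigma$-finite measure, let the decoders be arbitrary, and let $0<\tau<\infty$. For any latent family $\mathcal Q^z$ containing $w$, put

$$\Lambda(q,x)=\inf_{r\in\mathcal Q^z}\Big\{\mathbb E_q\mathbb E_r\Big[-\log\Big(1+\frac{p_{\theta,z}(x)}{\tau(x)}\Big)\Big]+\mathrm{KL}(r\|w)\Big\},$$

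$$F_n^\tau(q)=\frac1n\sum_{i=1}^n\Lambda(q,x_i)+\int\Lambda(q,\cdot)\,\tau\,d\nu+\frac2n\mathrm{KL}(q\|\pi).$$

For integrable $\tau$, the middle term is a weighted average over synthetic observations with density proportional to $\tau$. Define $h_\tau^2(p,p')=\int(\sqrt{p+\tau}-\sqrt{p'+\tau})^2d\nu$. All quantities below are assumed measurable.

**Theorem 4 (Contraction under contamination).** Suppose that $p_0$ and all $p_{\theta,z}$ are at most $(e^B-1)\tau$. Draw $n$ observations i.i.d. from $p_0$, and let an adversary replace at most $\epsilon n$ of them. If $q_n$ minimizes $F_n^\tau$ over a family $\mathcal Q^\theta$ to within $1/n$, then

$$\mathbb E\,\mathbb E_{q_n}\big[h_\tau^2(\bar p_\theta,p_0)\big]\le\inf_{q\in\mathcal Q^\theta}\Big\{\mathcal E(q)+\frac2n\mathrm{KL}(q\|\pi)\Big\}+2\epsilon B+\frac1n,$$

where $\mathcal E(q)=\int(p_0+\tau)\big[\Lambda(q,\cdot)+\log(1+p_0/\tau)\big]d\nu$.

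If $p_0=\bar p_{\theta^*}$ and $\mathcal Q^z$ contains the floored latent posteriors at $\theta^*$, then $\mathcal E(q)\le\mathbb E_q\mathbb E_w[\mathrm{KL}(p_{\theta^*,z}\|p_{\theta,z})]$.

*Proof sketch.* The corrected score obeys the same kind of exponential moment bound as a log likelihood. The change-of-measure argument of Alquier and Ridgway (2020) and Yang et al. (2020) then applies (Appendix A.5). ∎

**Corollary 2.** In the well-specified case of Theorem 4, let $\Theta=\mathbb R^m$ with a normal prior and the mean field normal family. Suppose that $\mathbb E_w[\mathrm{KL}(p_{\theta^*,z}\|p_{\theta,z})]\le b\|\theta-\theta^*\|^2$ and $p_{\theta,z}\le bg$ for a constant $b$ and a positive probability density $g$. With $\tau=g/n$, the expected squared Hellinger error is $O((1/n+\epsilon)\log n)$.

No knowledge of $\epsilon$ is needed. Guarantees of this kind are known for $\rho$-posteriors (Baraud and Birgé, 2020; Khribch and Alquier, 2026), whose criteria evaluate the density of the observations. Here only conditional densities are evaluated.

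## 6 Examples

The following verdicts are read off from Theorem 1. A penalty that is quadratic near $w$ cannot fall under (B), since it does not dominate a multiple of total variation.

| Choice | Consistent in the sense of Definition 1? |
|---|---|
| Unrestricted ELBO | Yes: (A) with $\tau=0$ |
| Floored ELBO with its correction | Yes: (A) |
| Strictly proper kernel score of the marginal, as in Chérief-Abdellatif and Alquier (2020) | Yes: (B) |
| Nonzero floor without a correction | No |
| Log loss with $\beta\,\mathrm{KL}$, $\beta\ne1$ | Not for any correction |
| Unpenalized latent variables | Not for any loss or correction |
| Rényi or $\alpha$-divergence with $\alpha\neq1$, reverse KL, Jeffreys | Not for any loss or correction |
| KL with a Gaussian prior and Gaussian encoders | Not for any loss or correction |
| Non-quadratic density power score, or $\gamma$-score | Not for any divergence or correction |

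## 7 Discussion

The divergence on the global parameter plays no role in the classification. For local latent variables, a consistent method that infers $z$ has only a learning rate and a floor left to choose. Robustness must therefore come from the floor, and Theorem 4 shows that the floor provides it.

The classification has limits. Its proof uses a non-atomic sample space, so discrete data are not covered. Penalties that couple the latent posteriors of different observations, such as those of Wasserstein autoencoders, fall outside (2). Finally, a method that is not on the list may still be consistent in a particular model.

## Appendix A: Details & Proofs

Since $\nu$ is non-atomic with full support, every nonempty open set contains infinitely many disjoint balls, and small balls have small measure. Taking differences of bump functions gives two facts.

- The functions in $\mathcal T$ that vanish outside a given nonempty open set form an infinite-dimensional space.
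- For $x\ne x'$ and $s>0$, some $p\in\mathcal P$ has $p(x)=s$ and $p(x')=1$.

A constant decoder is identified with its value, so that $U(p)=\ell(p)$.

### A.1 Consequences of consistency

**Lemma 1.** A method is consistent if and only if

$$\langle\bar p,S(\mathbf p)\rangle<\langle\bar p,S(\mathbf p')\rangle\quad\text{whenever }\bar p\ne\bar p'.\tag{3}$$

*Proof.* In a finite model, the first two terms of (2) are Lipschitz in $q$, uniformly in the data. Almost surely, their sum converges uniformly to a concave function $R$ with $R(\delta_\theta)=\langle\bar p_{\theta^*},S(\mathbf p_\theta)\rangle$. By Assumption 3, $\inf F_n\to\min_\theta R(\delta_\theta)$.

If $\theta^*$ is the only minimizing vertex, then $R(q)\ge\mathbb E_q[R(\delta_\theta)]$ forces $q_n\to\delta_{\theta^*}$. If another vertex $\theta$ is minimizing, let $q_n\to\delta_\theta$ so slowly that $D_\Theta(q_n\|\pi)/n\to0$. This sequence violates Definition 1. ∎

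Condition (3) is assumed in Lemmas 2–4, 6 and 7. The next lemma adapts the gradient representation of proper scores (see Gneiting and Raftery, 2007).

**Lemma 2.**

(a) If $\bar p\ne\bar p'$, then $\langle\bar p-\bar p',U(\mathbf p)-U(\mathbf p')\rangle<0$.

(b) If $\bar p=\bar p'$, then $U(\mathbf p)-U(\mathbf p')$ is a constant function.

(c) Let decoders $\mathbf p_t$, with $t$ in an open subset of $\mathbb R^m$, have marginals that are affine in $t$ with linearly independent slopes $h_j$. If $U_t=U(\mathbf p_t)$ is continuously differentiable, then $\langle h_i,\partial_jU_t\rangle=\langle h_j,\partial_iU_t\rangle$.

(d) Given $\ell$ and $D$, condition (3) determines $C$ up to a constant.

*Proof.* For (a), add (3) to its version with the decoders exchanged.

For (b), apply (a) to $(p_z+th)_z$ and $\mathbf p'$ with $h\in\mathcal T$, and let $t\to0$ from both sides. This shows that $U(\mathbf p)-U(\mathbf p')$ is orthogonal to $\mathcal T$, hence constant.

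For (c), put $H(t)=\langle\bar p_t,S(\mathbf p_t)\rangle$. By (3),

$$\langle\bar p_{t'}-\bar p_t,U_{t'}\rangle\le H(t')-H(t)\le\langle\bar p_{t'}-\bar p_t,U_t\rangle .$$

Continuity of $U_t$ gives $\partial_jH=\langle h_j,U_t\rangle$. The claim is the equality of mixed partial derivatives of $H$.

For (d), join two decoders with distinct marginals by a segment. The same inequalities give $H(1)-H(0)=\int_0^1\langle\bar p_1-\bar p_0,U_t\rangle dt$. Since $C(\mathbf p_t)=H(t)-\langle\bar p_t,U_t\rangle$, the difference of the two corrections is determined. Decoders with equal marginals are compared through a third one. ∎

Define the linear functional $A_x(p)$ on $\mathcal T$ by $A_x(p)h=\frac{d}{dt}\ell(p+th,x)|_{t=0}$.

**Lemma 3 (Full rank).** Let $O$ be open, and let $E\subset\mathcal T$ be a finite-dimensional space of functions vanishing outside $O$. For every $p$ there are arbitrarily small $e\in E$ such that the functionals $A_x(p+e)|_E$, $x\in O$, span the dual of $E$.

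*Proof.* Let $m$ be the largest dimension of this span for $e$ in a small open ball. Suppose it is attained at $e_0$ by the points $x_1,\dots,x_m$. Near $e_0$ these $m$ functionals remain independent, so by maximality they span all the others.

If $m<\dim E$, the implicit function theorem gives a nonconstant differentiable curve through $e_0$ along which each $\ell(p+e,x_i)$ is constant. Then $\ell(p+e,x)$ is constant along it for every $x\in O$. Two distinct points of the curve satisfy $\langle e-e',\ell(p+e)-\ell(p+e')\rangle=0$, contradicting Lemma 2(a). ∎

### A.2 The latent update is affine or exponential

Split $\mathcal Z$ into cells $Z_1,Z_2$ with positive probabilities $w_1,w_2$. In this subsection and the next, $q$ denotes a density, and $(p,q)$ is the decoder equal to $p$ on $Z_1$ and $q$ on $Z_2$. Write

$$V(a_1 1_{Z_1}+a_2 1_{Z_2})=a_1+\phi(a_2-a_1).$$

The function $\phi$ is concave, nondecreasing and 1-Lipschitz, with $\phi(0)=0$. By Lemma 2(a), $L>0$.

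**Lemma 4.** For real $|t|\le L$, either $\phi(t)=w_2t$ throughout, or $\phi(t)=-c\log(w_1+w_2e^{-t/c})$ throughout for some $c>0$.

*Proof.* Let $\sigma$ be the average of the left and right derivatives of $\phi$. It is nonincreasing with values in $[0,1]$.

**Step 1: $0<\sigma<1$ on $(-L,L)$.** If $\sigma(t)=0$, then $\phi$ is constant on $[t,\infty)$. Choose $p,q$, a nonempty open set $O$ and $\delta>0$ with $\ell(q)-\ell(p)>t+\delta$ on $O$. For small nonzero $h\in\mathcal T$ vanishing outside $O$, one has $U(p,q+h)=U(p,q)$ on $O$. This contradicts Lemma 2(a). If $\sigma(t)=1$, take a loss difference below $t$ and perturb $p$ instead.

Hence $\psi=\log(\sigma/(1-\sigma))$ is finite and nonincreasing on $(-L,L)$.

**Step 2: a linear relation.** The decoders $(p+th/w_1,\ q-th/w_2)$ have the same marginal for all small $t$. By Lemma 2(b), the symmetric difference quotient of $U$ in $t$ does not depend on $x$. Letting $t\to0$ gives

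$$\frac{1-\sigma(s)}{w_1}A_x(p)-\frac{\sigma(s)}{w_2}A_x(q)=\gamma(p,q),\qquad s=\ell(q,x)-\ell(p,x),\tag{4}$$

where the linear functional $\gamma(p,q)$ does not depend on $x$. Because the quotient is symmetric, this also holds at kinks of $\phi$.

**Step 3: the cycle.** Suppose the four numbers $s_{ij}(x)=\ell(q^j,x)-\ell(p^i,x)$, $i,j\in\{1,2\}$, are continuity points of $\psi$ in $(-L,L)$ when $x=x_0$. The claim is that

$$\chi(x):=\psi(s_{11})-\psi(s_{21})+\psi(s_{22})-\psi(s_{12})$$

vanishes at $x_0$.

Suppose it does not. Then it stays defined and nonzero when the four numbers move by less than some $\delta>0$. Choose an open $O\ni x_0$ on which they move by less than $\delta/2$. By Lemma 3, one may perturb $p^1$, changing $\ell(p^1)$ by less than $\delta/2$, so that the functionals $A_x(p^1)$, $x\in O$, span a space of dimension at least five.

After this perturbation, let $\Gamma$ be the span of the four functionals $\gamma(p^i,q^j)$. For $x\in O$, relation (4) reads

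$$A_x(p^i)\equiv\frac{w_1}{w_2}e^{\psi(s_{ij}(x))}A_x(q^j)\pmod\Gamma .$$

Following the cycle $p^1,q^1,p^2,q^2,p^1$ gives $A_x(p^1)\equiv e^{\chi(x)}A_x(p^1)$. As $\chi(x)\ne0$, it follows that $A_x(p^1)\in\Gamma$ for all $x\in O$. This is impossible, since $\dim\Gamma\le4$.

**Step 4: solving for $\psi$.** Let $\delta>0$ and $|t|+\delta<L$. For some $x_0$, the interval $\{\ell(p,x_0):p\in\mathcal P\}$ contains four numbers $a,\ a+\delta,\ a+t,\ a+t+\delta$. Realize them by $p^1,p^2,q^1,q^2$. For each $\delta$, Step 3 gives

$$\psi(t+\delta)-2\psi(t)+\psi(t-\delta)=0$$

for all but countably many such $t$. The distributional second derivative of $\psi$ therefore vanishes. Being monotone, $\psi$ is affine everywhere on $(-L,L)$. Write $\psi(t)=\psi(0)-\lambda t$ with $\lambda\ge0$.

Finally, put $p=q$ in (4). Unless $\sigma(0)=w_2$, the functional $A_x(p)$ is independent of $x$ for every $p$, contradicting Lemma 3. Integrating $\sigma$ gives the first formula if $\lambda=0$, and the second with $c=1/\lambda$ otherwise. ∎

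Only arguments $|t|\le L$ occur in $U$. Thus (4) holds at every $x$ with $\sigma$ taken to be the derivative of the explicit formula in Lemma 4.

### A.3 Identifying the loss and the divergence

**Lemma 5.** If $V(a)=-c\log\mathbb E_w[e^{-a/c}]$ for all simple $a$, then $D=c\,\mathrm{KL}(\cdot\|w)$.

*Proof.* By continuity, the formula holds for all bounded $a$. The Donsker–Varadhan formula gives

$$D(r)\ge\sup_a\{V(a)-\mathbb E_r[a]\}=c\,\mathrm{KL}(r\|w).$$

Let $r_a\propto e^{-a/c}w$, and let $r_k$ be a minimizing sequence for $V(a)$. Then

$$c\,\mathrm{KL}(r_k\|r_a)\le\mathbb E_{r_k}[a]+D(r_k)-V(a)\to0 .$$

Pinsker's inequality and lower semi-continuity give $D(r_a)\le V(a)-\mathbb E_{r_a}[a]=c\,\mathrm{KL}(r_a\|w)$.

For any $r$ with finite divergence, clip its density to $[1/k,k]$ and renormalize. The resulting measures have the form $r_a$ and converge to $r$ in total variation. Their divergences converge by dominated convergence, so lower semi-continuity finishes the proof. ∎

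**Lemma 6.** If the exponential formula of Lemma 4 holds for some split, then $\ell$ and $D$ have the form (A).

*Proof.* Put $N(p)=e^{-\ell(p)/c}$.

**$N$ is affine.** For $h\in\mathcal T$, relation (4) becomes the following identity between functions of $x$:

$$N(p)\,A(p)h-N(q)\,A(q)h=\big(\gamma(p,q)h\big)\big(w_1N(p)+w_2N(q)\big).\tag{5}$$

For $p\ne q$, the functions $N(p)$ and $N(q)$ are linearly independent by Lemma 2(a). Some $N(p')$ lies outside their span. Otherwise $N$ would have just two coordinates, and at each density all the $A_x$ would lie in the span of their two derivatives, contradicting Lemma 3.

Add (5) over the pairs $(p,q)$, $(q,p')$ and $(p',p)$. The left sides cancel. Comparing coefficients of $N(p),N(q),N(p')$ gives a homogeneous linear system for the three numbers $\gamma h$, with determinant $w_1^3+w_2^3>0$. Hence $\gamma(p,q)=0$.

By (5), the derivative of $N$ is constant. So $N(p)=N(1)\,(1+M(p-1))$ for a linear map $M:\mathcal T\to C_b$.

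**$M$ is local.** Fix $g,h\in\mathcal T$ and put $y=g\,Mh-h\,Mg$. Lemma 2(c) for constant decoders gives

$$\int\frac{y}{1+M(p-1)}\,d\nu=0\qquad\text{for all }p\in\mathcal P .$$

Taking $p=1$ shows that $y\in\mathcal T$. Taking $p=1+ty$ and expanding in $t$ shows that $\langle y,(My)^k\rangle=0$ for all $k$. Therefore, for small $t$,

$$\langle y,\ell(1+ty)-\ell(1)\rangle=-c\,\langle y,\log(1+tMy)\rangle=0 .$$

Lemma 2(a) forces $y=0$. Thus $Mh=\alpha h$ for a continuous function $\alpha$, equal to $Mg/g$ wherever $g\neq0$.

The quantity $1+\alpha(x)(p(x)-1)$ is positive, and $p(x)$ takes every positive value. Hence $0\le\alpha\le1$. By Lemma 2(a), $\alpha$ does not vanish on any nonempty open set. The loss in (A) follows with $\tau=(1-\alpha)/\alpha$ and $\ell_0=\ell(1)$.

**The divergence.** Fix $x$ with $\alpha(x)>0$ and a point $x'\ne x$. Let $a$ be a simple function on $\mathcal Z$. Since $\ell(p,x)\to-\infty$ as $p(x)\to\infty$, one can subtract a constant from $a$ and then find a decoder with $\ell(p_z,x)=a(z)$ and $p_z(x')=1$ for all $z$.

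By Lemma 2(b), $U(\mathbf p)-\ell(\bar p)$ is constant, and it vanishes at $x'$. Evaluating at $x$ gives $V(a)=-c\log\mathbb E_w[e^{-a/c}]$. Now apply Lemma 5. ∎

**Lemma 7.** If the affine formula of Lemma 4 holds for every split, then $\ell$ and $D$ have the form (B).

*Proof.* By (4), $A_x(p)-A_x(q)$ does not depend on $x$. So with $k(p)=\langle\ell(p),1\rangle$, the map $p\mapsto\ell(p)-k(p)$ has constant derivative. Write it as $\ell_0-K(p-1)$. The map $K$ is symmetric by Lemma 2(c) and positive definite by Lemma 2(a).

By hypothesis, $V(t1_Z)=t\,w(Z)$ for $|t|\le L$ whenever $0<w(Z)<1$. The same holds for a null set $Z$. To see this, let $\sigma$ be the symmetric derivative of $t\mapsto V(t1_Z)$, and take the decoder equal to $q$ on $Z$ and $p$ elsewhere. Its marginal does not depend on $q$. As in (4), the functional $\sigma(s)A_x(q)$ does not depend on $x$.

Suppose $\sigma(t)>0$ for some $|t|<L$. Choose $p,q$ with $s<t-\delta$ on a nonempty open set $O$. Then for all small $e$, the $A_x(q+e)$ with $x\in O$ are multiples of one functional, contradicting Lemma 3. So $\sigma=0$ on $(-L,L)$, as claimed. Sets of full measure follow by taking complements.

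Consequently $D(r)\ge t\,(w(Z)-r(Z))$ for all $Z$ and $|t|\le L$, which means $D\ge L\cdot\mathrm{TV}(\cdot,w)$. Any minimizing sequence for $D$ therefore converges to $w$, and Assumption 2 gives $D(w)=0$. ∎

*Proof of Theorem 1.* In case (A), the Gibbs identity (1) gives $U(\mathbf p)=\ell(\bar p)$. Hence

$$\langle\bar p,S(\mathbf p')-S(\mathbf p)\rangle=c\int\Big[(\bar p+\tau)\log\frac{\bar p+\tau}{\bar p'+\tau}-\bar p+\bar p'\Big]d\nu .\tag{6}$$

The integrand is nonnegative. If $\bar p\ne\bar p'$, it is positive on the nonempty open set where the marginals differ and $\tau<\infty$.

In case (B), every $a$ with oscillation at most $L$ satisfies $\mathbb E_r[a]+D(r)\ge\mathbb E_w[a]$, with equality at $r=w$. The left side of (6) then equals $\frac12\langle\bar p-\bar p',K(\bar p-\bar p')\rangle$. So both cases satisfy (3), and they are consistent by Lemma 1.

Conversely, for a consistent method, Lemmas 4, 6 and 7 identify $\ell$ and $D$. The stated correction satisfies (3), so it is the only one by Lemma 2(d). ∎

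*Proof of Corollary 1.* In case (A), the second derivative of $C$ at the constant decoder $1$ in direction $h$ is $c\int\alpha(1-\alpha)h^2d\nu$, where $\alpha=1/(1+\tau)$. If $C$ is constant, then $\alpha(1-\alpha)=0$. As $\alpha$ is continuous and positive on a dense set, $\alpha=1$ and $\tau=0$.

In case (B), $C=0$ on constant decoders makes $k$ equal to $\frac12\langle p-1,K(p-1)\rangle+C_0$. This function is strictly convex, so $C(p,q)<0$ for $p\ne q$, a contradiction. ∎

### A.4 Gaussian models

*Proof of Theorem 2.* Let $R$ be the expectation of $U$ under the truth, as a function of the candidate means. Define $\phi$ and $\sigma$ as in A.2, and let $\sigma^*(t)=w_2e^{-t}/(w_1+w_2e^{-t})$ be the Bayes responsibility.

The variable $T=\frac12\|X-\mu_2\|^2-\frac12\|X-\mu_1\|^2$ is affine in $X$. Its density is proportional to

$$e^{-t^2/(2\Delta^2)}\big(w_1e^{t/2}+w_2e^{-t/2}\big).$$

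It almost surely avoids the kinks of $\phi$. By dominated convergence, $R$ is differentiable at the truth, with partial gradients $-\mathbb E[(1-\sigma(T))(X-\mu_1)]$ and $-\mathbb E[\sigma(T)(X-\mu_2)]$.

Both expressions vanish when $\sigma=\sigma^*$. With $g=\sigma-\sigma^*$, stationarity therefore gives $\mathbb E[g(T)(X-\mu_j)]=0$ for $j=1,2$. Subtracting yields $\mathbb E[g(T)]=0$, and then $\mathbb E[Tg(T)]=0$. For $G(t)=g(t)(w_1e^{t/2}+w_2e^{-t/2})$ and $s=1/(2\Delta^2)$, this says

$$\int_0^\infty\big(G(t)+G(-t)\big)e^{-st^2}dt=\int_0^\infty t\,\big(G(t)-G(-t)\big)e^{-st^2}dt=0 .$$

These are Laplace transforms in $t^2$, analytic for $s>0$. If their common zeros accumulate, both vanish identically and $G=0$ almost everywhere. Then $\phi(t)=-\log(w_1+w_2e^{-t})$, and Lemma 5 gives $D=\mathrm{KL}(\cdot\|w)$.

For $D=0$, one has $\sigma(t)=1_{\{t<0\}}$ for $t\ne0$. So $tg(t)<0$, and stationarity never holds.

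Finally, for mean field normal $q$, the data term of (2) depends only on the means and variances. Almost surely it converges locally uniformly to a continuous function that equals $R$ at variance zero. If $q_n$ converged to a non-stationary truth $\theta^*$, then

$$\liminf F_n(q_n)\ge R(\theta^*)>\inf R\ge\limsup\,\inf F_n,$$

a contradiction. ∎

*Proof of Theorem 3.* Pairings are now Lebesgue integrals. Lemma 1 and parts (a) and (c) of Lemma 2 apply unchanged. Sufficiency follows from (6), so assume (3).

By Jensen's inequality, $U$ depends only on the law $G=\sum_jw_j\delta_{\vartheta_j}$ of the decoder's parameter. Every finitely supported $G$ occurs, because $w$ is non-atomic. Abbreviate $p_j=p_{\vartheta_j}$ and $\ell_j=\ell_{\vartheta_j}$.

**A symmetry relation.** Normalize $f'(1)=0$ and put $u(t)=\inf_{s\ge0}\{st+f(s)\}$. Near zero, $u$ is analytic with $u'(t)=(f')^{-1}(-t)$. In particular $u(0)=0$, $u'(0)=1$ and $u''(0)=-1/c$.

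Let $\vartheta_0,\vartheta_1,\vartheta_2$ lie in a small ball $W$, so that their losses are uniformly close. Let $\lambda(x)$ be the solution of $\sum_jw_ju'(\ell_j-\lambda)=1$ between the smallest and largest loss. Then

$$U=\lambda+\sum_jw_j\,u(\ell_j-\lambda).$$

Indeed, the right side is a lower bound by the definition of $u$, and it is attained at $r_j=w_ju'(\ell_j-\lambda)$.

By the implicit function theorem, $\lambda$ is smooth in the weights up to the boundary of the simplex, uniformly in $x$. With $w_0=1-w_1-w_2$, one has $\partial U/\partial w_j=u(\ell_j-\lambda)-u(\ell_0-\lambda)$. Apply Lemma 2(c) and let $w_0\to1$. This gives

$$\int(p_1-p_0)\,u(\ell_2-\ell_0)\,dx=\int(p_2-p_0)\,u(\ell_1-\ell_0)\,dx,\tag{7}$$

first for distinct points of $W$ and then for all points by continuity.

**The divergence.** Apply the heat operator $\mathcal H=\partial_v-\frac12\nabla^2_\mu$ in $\vartheta_1$ to (7). The left side becomes zero. Put $P=\mathcal H\ell_1$ and $Q=\frac12\|\nabla_\mu\ell_1\|^2$. Then the bounded continuous function

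$$J=u'(\ell_1-\ell_0)\,P-u''(\ell_1-\ell_0)\,Q$$

has the same integral against every $p_2$ with $\vartheta_2\in W$. Its convolution with a Gaussian is analytic and constant on an open set, hence constant. Gaussian convolution is injective, so $J$ is constant in $x$.

Differentiating in $\mu_0$ shows that

$$\big[u''(\ell_1-\ell_0)P-u'''(\ell_1-\ell_0)Q\big]\nabla_\mu\ell_0\tag{8}$$

is also constant in $x$. The bracket is bounded. Moreover $\nabla_\mu\ell_0=-\nabla_x\ell_0$, and a bounded differentiable function on $\mathbb R^d$ has arbitrarily small gradients. Hence (8) is zero.

Fix $\vartheta_1$. For the same reason, $\inf Q=0$. By Lemma 2(a), $Q$ is not identically zero. Being continuous, it takes more than one positive value.

Take $x$ with $Q(x)>0$. As $\vartheta_0$ varies near $\vartheta_1$, the gradient in (8) stays nonzero and $\ell_1(x)-\ell_0(x)$ covers a neighbourhood of zero. So $u'''=-\kappa u''$ near zero, with $\kappa=-P(x)/Q(x)$. Since $u''(0)\ne0$, the number $\kappa$ does not depend on $x$.

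Thus $u''+\kappa u'$ equals a constant $b$ near zero. At $\vartheta_0=\vartheta_1$, one has $J=-bQ(x)$ whenever $Q(x)>0$. As $J$ is constant, $b=0$. Therefore $u'(t)=e^{-t/c}$, which means $f'(s)=c\log s$ near 1. By analyticity, $D=c\,\mathrm{KL}(\cdot\|w)$.

**The loss.** Now $U=-c\log N_G$, where $N_\vartheta=e^{-\ell_\vartheta/c}$ and $N_G=\int N_\vartheta\,dG$. For any $\vartheta_0,\vartheta_1,\vartheta_2$, define the continuous integrable function

$$y=\big[(p_1-p_0)(N_2-N_0)-(p_2-p_0)(N_1-N_0)\big]/N_0 .$$

Lemma 2(c) and continuity in the weights give $\int y\,N_0/N_G\,dx=0$ for every finitely supported $G$.

Take $G=(1-t)\delta_{\vartheta_0}+tG'$ and expand in $t$. This shows that $y$ is orthogonal to all powers of $N_{G'}/N_0$. Comparing coefficients of the weights of $G'$, it is orthogonal to the algebra generated by the functions $N_\vartheta/N_0$.

This algebra contains the constants and separates points. Indeed, if it did not separate $x$ from $x'$, then $\ell_{(\mu,v)}-\ell_{(\mu+x-x',v)}$ would be constant, contradicting Lemma 2(a). A point-separating algebra of bounded continuous functions on a Polish space separates probability measures (Ethier and Kurtz, 1986, Theorem 3.4.5). Applying this to the normalized positive and negative parts of $y$ gives $y=0$.

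So the points $(p_\vartheta(0),N_\vartheta(0))$ are collinear. By translation invariance, $N_\vartheta=\alpha p_\vartheta+\beta$ for constants $\alpha,\beta$. Positivity and Lemma 2(a) give $\alpha>0$, and boundedness of the loss gives $\beta>0$. Set $\tau=\beta/\alpha$. The proof of Lemma 2(d), applied along segments of mixing distributions, identifies $C$. ∎

### A.5 Contraction of the floored method

*Proof of Theorem 4.* Let $X_1,\dots,X_n$ be the clean sample and $F_n^\circ$ its objective. Since $w\in\mathcal Q^z$, one has $-B\le\Lambda\le0$. Hence $|F_n^\tau-F_n^\circ|\le\epsilon B$, and

$$F_n^\circ(q_n)\le F_n^\circ(q)+2\epsilon B+1/n\qquad\text{for all }q\in\mathcal Q^\theta.\tag{9}$$

Put $s_\theta=-\log(1+\bar p_\theta/\tau)$ and $S_\theta=s_\theta+\int\tau s_\theta\,d\nu$. The integral lies in $[-1,0]$. Define $S_0$ in the same way from $p_0$. The Gibbs identity gives $\Lambda(q,\cdot)\ge\mathbb E_q[s_\theta]$.

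With $\xi=(\bar p_\theta+\tau)/(p_0+\tau)$, the inequalities $t\le e^{t-1}$ and $\log t\le t-1$ give

$$\mathbb E\,e^{(S_0-S_\theta)(X_1)/2}=\Big(\int p_0\sqrt\xi\,d\nu\Big)\,e^{\int\tau\log\sqrt\xi\,d\nu}\le e^{\int(p_0+\tau)(\sqrt\xi-1)\,d\nu}=e^{-h_\tau^2(\bar p_\theta,p_0)/2}.$$

Therefore

$$Y_\theta=\frac12\sum_{i=1}^n(S_0-S_\theta)(X_i)+\frac n2h_\tau^2(\bar p_\theta,p_0)$$

satisfies $\mathbb E\,\mathbb E_\pi[e^{Y_\theta}]\le1$. The Donsker–Varadhan formula and Jensen's inequality give $\mathbb E\{\mathbb E_{q_n}[Y_\theta]-\mathrm{KL}(q_n\|\pi)\}\le0$. Rearranging,

$$\mathbb E\,\mathbb E_{q_n}[h_\tau^2(\bar p_\theta,p_0)]\le\mathbb E[F_n^\circ(q_n)]-\mathbb E[S_0(X_1)].$$

For fixed $q$, one has $\mathbb E[F_n^\circ(q)]-\mathbb E[S_0(X_1)]=\mathcal E(q)+\frac2n\mathrm{KL}(q\|\pi)$. Together with (9), this proves the first claim.

For the second, insert $r(dz)\propto(p_{\theta^*,z}(x)+\tau(x))\,w(dz)$ into $\Lambda$. This yields

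$$\mathcal E(q)\le\mathbb E_q\mathbb E_w\int(p_{\theta^*,z}+\tau)\log\frac{p_{\theta^*,z}+\tau}{p_{\theta,z}+\tau}\,d\nu .$$

By the log-sum inequality, the inner integral is at most $\mathrm{KL}(p_{\theta^*,z}\|p_{\theta,z})$. ∎

*Proof of Corollary 2.* Take $B=\log(1+bn)$ and $q=\mathcal N(\theta^*,I_m/n)$. Then $\mathcal E(q)\le bm/n$ and $\mathrm{KL}(q\|\pi)=\frac m2\log n+O(1)$. Since $0\le\sqrt{p+\tau}-\sqrt p\le\sqrt\tau$, the squared Hellinger distance satisfies $h_0^2\le2h_\tau^2+2/n$. Theorem 4 gives the result. ∎
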